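\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{proposition}[definition]{Proposition}
\newenvironment{proof}{\noindent\textbf{Proof }}{\hfill$\Box$\medskip}

\newcommand{\Conn}{\mathrm{Conn}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\E}{\mathbb{E}}

\title{Parallel Horn-Clause Programming over Databases:\\
a Trade-off between Work and Synchronisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coalgebraic logic programming (CoALP) builds and-or trees by term matching, so
that their branches can run in parallel, and binds shared variables only in
transitions between trees. We ask how much synchronisation can be removed if one
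may rewrite the program and choose its control at will. We consider Horn-clause
programs, with function symbols but without negation, cut or tabling, whose input
is a database of ground facts. We measure them in a calculus of parallel
derivations that contains $SLD$-trees and the search of CoALP. One round evaluates
a whole and-or tree, each branch of which may unify freely and read two assertions
published in earlier rounds. We prove, with no complexity-theoretic assumption,
that deciding path systems on $n$ points in $r$ rounds with work $s$ requires
$r\log s=\Omega(n/\log n)$. So polynomial work needs $\Omega(n/\log^2 n)$ rounds,
while $n$ rounds suffice. For directed graph connectivity, the least work in $r$
rounds is $n^{\Theta(1+(\log n)/r)}$. In particular, it is $n^{\Theta(\log n)}$ for
term matching alone, whereas $SLD$-resolution with a selection rule independent of
the database needs work $2^{\Omega(n)}$.
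\end{abstract}

\section{Introduction}

Logic programs invite parallel execution: the clauses for an atom can be tried side
by side, and so can the atoms in the body of a clause~\cite{Dov}. Shared variables
stand in the way. Consider the program \texttt{GC} for graph connectivity, which is
run together with a database of \texttt{edge} facts:
\begin{eqnarray*}
\texttt{connected(x,x)} & \gets & \\
\texttt{connected(x,y)} & \gets & \texttt{edge(x,z)},\ \texttt{connected(z,y)}
\end{eqnarray*}
The two atoms in the last body must agree on \texttt{z}, so the processes that solve
them must communicate.

Komendantskaya, Power and Schmidt~\cite{KPS} proposed to isolate that communication.
Their dialect, CoALP, builds \emph{coinductive trees}, in which clause heads are
matched rather than unified. The branches of such a tree are independent, and
variables are bound only in \emph{transitions} from one tree to the next. On this
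basis they argue that logic and control, separated by Kowalski~\cite{Kow}, can be
identified; see also the experiments in~\cite{KSH}. The programmer has a part to
play: \texttt{GC} generates infinite coinductive trees and has to be rewritten. Once
rewriting is allowed, a general question arises. Can an efficiently solvable problem
always be reprogrammed so that the trees are small and the transitions few?

Two kinds of evidence suggest that it cannot, but neither settles the matter.
\begin{itemize}
\item[$\star$] Unification and some Datalog programs are
P-complete~\cite{Cook,DKM,UVG}. To conclude that they are sequential, one must assume
$\mathrm{P}\neq\mathrm{NC}$, and even then one learns little about how much
synchronisation they need.
\item[$\star\star$] Lower bounds for monotone circuits are unconditional, and they
have been applied to Datalog~\cite{ACY,FKR} and to unit propagation~\cite{BKNW,GK}.
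They need one small circuit that serves all databases. But a program with function
symbols has an infinite search space, and a control that inspects the database may
visit a different small part of it each time.
\end{itemize}

In this paper, we give a negative answer that is unconditional and close to optimal.
It concerns Horn-clause programs whose input is a set of ground facts, and which must
establish a negative answer by failure. In Section~\ref{sec:calc}, we introduce a
calculus of parallel derivations with two costs, \emph{rounds} and \emph{work}. In one
round it evaluates an and-or tree of any depth. A branch may perform any unification
on its own equations, and may read two assertions published earlier, such as clause
choices or bindings. The control may depend on the database in any way and costs
nothing. For this calculus, we prove the following.
\begin{enumerate}
\item Every program that decides Cook's path systems on $n$ points in $r$ rounds with
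work $s$ has $r\log s=\Omega(n/\log n)$. With polynomial work, no rewriting and no
control improves on the $n$ rounds of naive iteration by more than a factor
$O(\log^2n)$ (Theorem~\ref{th:gen}).
\item The least work with which a program decides connectivity on $n$ vertices in $r$
rounds is $n^{\Theta(1+(\log n)/r)}$ (Theorem~\ref{th:conn}).
\end{enumerate}
For CoALP, these bounds relate the size of coinductive trees to the number of
transitions (Corollary~\ref{cor:coalp}). There is also a result in its favour. One
coinductive tree decides connectivity with quasi-polynomial work, whereas every program
for it has exponential $SLD$-trees if the selection rule ignores the database, as that
of PROLOG does (Proposition~\ref{pr:prolog}).

In more detail, the proof plays a successful run on one database against a failed run
on another, in the manner of Karchmer and Wigderson~\cite{KW}. We show that $r+1$
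questions about the successful run reveal a fact that distinguishes the databases. The
questions come from an infinite stock, which is the difficulty $\star\star$. But only
few assertions are true of any one run, and that suffices for a spectral argument, see
Section~\ref{sec:lower}.

The ingredients of that argument come from monotone complexity. The hard databases are
of the kind used by Raz and McKenzie~\cite{RM}. Reversible pebbling was brought to bear
on them in~\cite{CP,RPRC}, and our linear functional is the one that de Rezende et
al.~\cite{dR} use for Nullstellensatz degree. We combine it with Sherstov's pattern
matrices~\cite{She} and a factorisation norm~\cite{LS}, where~\cite{RPRC,dR} use rank.
For monotone formulas, the connectivity bound is that of~\cite{KW}. Lower bounds for
stronger communication models appear in~\cite{BEGJ,GP}, with polynomially smaller
exponents for path systems.

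In Section~\ref{sec:cases}, we derive the results above together with the upper bounds.
Section~\ref{sec:concl} describes their limits and some open questions.

\section{Databases, Trees and Derivations}\label{sec:trees}

We fix the problems to be solved, recall coinductive trees, and place all derivations
inside one tree that does not depend on the database.

\subsection{Background Definitions}

We follow~\cite{Llo} for terms, clauses, most general unifiers (mgu's) and
$SLD$-resolution. Programs are finite sets of Horn clauses, initial goals are atomic,
and logarithms are binary.

\begin{definition}
Let $F$ be a finite set of ground unit clauses, called \emph{facts}. A \emph{database}
is a subset of $F$. A \emph{query} is a set $Q$ of databases that is closed under
supersets. Its members are \emph{positive}, and the other databases are
\emph{negative}.
\end{definition}

A program $P$, disjoint from $F$, and a goal $G$ are run on a database $D$ by forming
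$P\cup D$. Both may depend on $Q$, but not on $D$.

\begin{example}\label{ex:queries}
Name the numbers $1,\ldots,n$ by constants or by numerals. The query $\Conn_n$ has facts
$\mathtt{edge}(i,j)$, and a database is positive if it contains a directed path from $1$
to $n$. The query $\Gen_n$, of \emph{path systems}~\cite{Cook}, has facts
$\mathtt{axiom}(i)$, $\mathtt{rule}(i,j,k)$ and $\mathtt{target}(i)$. A database is
positive if $\mathtt{solved}$ follows from it by the clauses
\begin{eqnarray*}
\mathtt{gen(x)} & \gets & \mathtt{axiom(x)}\\
\mathtt{gen(z)} & \gets & \mathtt{rule(x,y,z)},\ \mathtt{gen(x)},\ \mathtt{gen(y)}\\
\mathtt{solved} & \gets & \mathtt{target(x)},\ \mathtt{gen(x)}
\end{eqnarray*}
\end{example}

The next definition follows~\cite{KPS}. Variables that occur only in the body of a clause
are kept as fresh variables.

\begin{definition}
A \emph{coinductive tree} has and-nodes, labelled by atoms, alternating with or-nodes. An
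and-node labelled $L$ has one child for each clause $H\gets B_1,\ldots,B_k$ whose head
matches $L$, say $L=H\eta$, and this child has children labelled
$B_1\eta,\ldots,B_k\eta$. The initial tree has root $G$. A \emph{transition} takes an mgu
of some label and a renamed clause head, applies it to all labels, and extends the tree
wherever new matches arise. A \emph{success subtree} is a finite subtree that contains the
root, one child of each of its and-nodes, and all children of each of its or-nodes. A
\emph{coinductive refutation} is a sequence of transitions leading to a tree with a success
subtree.
\end{definition}

\begin{example}\label{ex:savitch}
Savitch's method~\cite{Sav} gives a version of \texttt{GC} that needs no transitions:
\begin{eqnarray*}
\mathtt{conn(0,x,x,v)} & \gets & \\
\mathtt{conn(0,x,y,v)} & \gets & \mathtt{edge(x,y)}\\
\mathtt{conn(succ(k),x,y,v)} & \gets & \mathtt{via(k,x,y,v,v)}\\
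\mathtt{via(k,x,y,cons(z,w),v)} & \gets & \mathtt{conn(k,x,z,v)},\ \mathtt{conn(k,z,y,v)}\\
\mathtt{via(k,x,y,cons(z,w),v)} & \gets & \mathtt{via(k,x,y,w,v)}
\end{eqnarray*}
The arguments of the goal are the numeral for $\lceil\log n\rceil$, the vertices $1$ and
$n$, and the list of all vertices. Each step down in the first argument multiplies the
number of nodes by $O(n)$. So the coinductive tree has $n^{O(\log n)}$ nodes, and it has a
success subtree exactly for the positive databases of $\Conn_n$.
\end{example}

\subsection{Skeletons and Barriers}

To compare runs on different databases, we separate the choice of clauses from the solving
of equations, as in~\cite{DM}.

\begin{definition}
The \emph{clause tree} of $P$, $F$ and $G$ has as its root an and-node labelled $G$. Every
and-node, with label $L$ say, has an or-node child for every clause of $P\cup F$. That child
carries its own renamed copy $H\gets B_1,\ldots,B_k$ of the clause and the \emph{equation}
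$L=H$. Its children are and-nodes labelled $B_1,\ldots,B_k$.
\end{definition}

\begin{definition}\label{df:skel}
Consider finite subtrees of the clause tree that contain the root.
\begin{itemize}
\item A \emph{skeleton} contains at most one child of each of its and-nodes and all children
of each of its or-nodes. It is \emph{complete} if each of its and-nodes has a child in it.
\item A \emph{barrier} contains all children of each of its and-nodes and at most one child
of each of its or-nodes. Its \emph{leaves} are the or-nodes with no child in it.
\end{itemize}
A \emph{situation} $(\tau,\sigma)$ is a skeleton $\tau$ with a unifier $\sigma$ of its
equations. It is a \emph{success} for $D$ if $\tau$ is complete and uses no fact of
$F\setminus D$. Its \emph{size} is the number of symbols in $G$ and in the clause copies of
$\tau$, plus the number of occurrences of function symbols in the terms that $\sigma$
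assigns to variables.
\end{definition}

An $SLD$-refutation of $P\cup D\cup\{G\}$ gives a success for $D$, whatever the selection
rule, and so does a success subtree. Barriers play the corresponding role for failure.

\begin{lemma}\label{lem:cross}
A complete skeleton contains exactly one leaf of each barrier.
\end{lemma}
\begin{proof}
The intersection of the two is a finite subtree containing the root. Each of its and-nodes
has exactly one child in it. So does each of its or-nodes, except for leaves of the barrier,
which have none. The intersection is therefore a path ending in a leaf of the barrier.
\end{proof}

Up to its labels, a coinductive tree for $P\cup D$ is a subtree of the clause tree. This lets
us say what a search in CoALP must do in order to fail.

\begin{definition}\label{df:search}
A barrier \emph{blocks} a coinductive tree $T$ if its leaves lie outside $T$ and its other
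nodes lie in $T$. A leaf is \emph{open} if its clause belongs to $P\cup D$ and its head
unifies with the label of its parent in $T$. A \emph{failed search} from $T$ consists,
inductively, of a barrier that blocks $T$ and, for each open leaf, a failed search from the
result of the transition at that leaf. Its \emph{length} is the greatest number of barriers
met in succession. A failed search for $D$ is one from the initial tree.
\end{definition}

A finite coinductive tree without a success subtree is blocked by some barrier: starting from
the root, choose below each or-node a child that is not the root of a success subtree. So an
exhaustive search that terminates without a refutation contains a failed search. The
definition also covers controls that build only part of each tree and make only the transitions
they need.

\section{A Calculus of Parallel Derivations}\label{sec:calc}

A failed search makes one transition at a time on each of its branches. And-parallel systems,
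such as Andorra-I~\cite{And}, may bind many shared variables at once. We now give a calculus
that allows both kinds of step.

\subsection{Rounds and Work}

Processes communicate by publishing assertions about the refutation they seek.

\begin{definition}\label{df:assert}
The \emph{assertions}, with the conditions for their truth in a situation $(\tau,\sigma)$, are
as follows.
\begin{itemize}
\item An or-node $p$ is true if it belongs to $\tau$.
\item A \emph{link} $u=u'$ or $u<u'$ relates two occurrences of terms or atoms in $G$ or in
clause copies. It is true if both occurrences lie in $\tau$ and $u\sigma$ is equal to,
respectively a proper subterm of, $u'\sigma$.
\item A \emph{pattern} $X:f_1i_1f_2\ldots i_{k-1}f_k$, where $X$ is a variable, is true if
$X\sigma$ has root $f_1$, its $i_1$-th argument has root $f_2$, and so on.
\item $\bot$ is never true.
\end{itemize}
A set of assertions \emph{entails} $\varphi$ if $\varphi$ is true in every situation in which
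all of them are true.
\end{definition}

In a judgement $A;B\vdash\varphi$, the finite set $A$ holds the or-nodes assumed by the current
branch, and the finite set $B$ holds the assertions published so far.

\begin{definition}\label{df:calc}
For a database $D$, judgements are derived by three rules.
\begin{description}
\item[Unify.] If $A\cup B'$ entails $\varphi$ for some $B'\subseteq B$ with at most two
members, derive $A;B\vdash\varphi$. This takes no rounds.
\item[Unfold.] Choose a barrier. For each leaf $p$ that does not carry a fact of
$F\setminus D$, derive $A\cup\{p\};B\vdash\varphi$ in at most $r$ rounds. This derives
$A;B\vdash\varphi$ in $r+1$ rounds.
\item[Publish.] Derive each of $A;B\vdash\varphi_1$, \ldots, $A;B\vdash\varphi_k$ in at most
$r$ rounds, and then $A;B\cup\{\varphi_1,\ldots,\varphi_k\}\vdash\varphi$ in $r'$ rounds. This
derives $A;B\vdash\varphi$ in $r+r'+1$ rounds.
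\end{description}
A \emph{failure proof} for $D$ is a derivation of $\emptyset;\emptyset\vdash\bot$. Its
\emph{work} is the number of rule applications plus the total number of nodes in its barriers.
\end{definition}

\begin{definition}\label{df:decide}
$P$ and $G$ \emph{decide} $Q$ \emph{in $r$ rounds with work $s$} if every positive database has
a success of size at most $s$, and every negative database has a failure proof with at most $r$
rounds and work at most $s$.
\end{definition}

Only the existence of these objects is required. So a lower bound holds however the control
finds them.

\begin{example}
Take the goal $\mathtt{p}(X)$, the empty database, and the clauses
\[
\begin{array}{ll}
\mathtt{p(x)}\gets\mathtt{left(x)},\ \mathtt{right(x)}\qquad & \mathtt{right(1)}\gets\\
\mathtt{left(1)}\gets\mathtt{edge(1,2)} & \mathtt{left(0)}\gets
\end{array}
\]
Each atom in the first body succeeds on its own, so one round does not suffice for failure. A
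barrier through $\mathtt{left}$ derives the pattern $X:\mathtt{0}$. Once that is published, a
barrier through $\mathtt{right}$ derives $\bot$.
\end{example}

The bound on $B'$ expresses that a processor reads a bounded amount of shared memory in one
step. Without it, a single free application of Unify would solve a P-complete
problem~\cite{DKM} assembled from the results of all processors. General unification remains
available at the cost of its depth: its steps of symmetry, transitivity, decomposition, clash
and occur check each read at most two links, and any number of independent steps can be
published in one round. For bindings of variables to constructors, the bound is no restriction
at all.

\begin{proposition}\label{pr:helly}
Let $A$ be a finite set of or-nodes, $B$ a finite set of patterns, and $\varphi$ a pattern or
$\bot$. If $A\cup B$ entails $\varphi$, then Unify derives $A;B\vdash\varphi$.
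\end{proposition}
\begin{proof}
If $A$ is true in no situation, take $B'=\emptyset$. Otherwise, let $\tau$ be the least
skeleton containing $A$, and $\mu$ an mgu of its equations. Whenever $A$ is true, the
substitution has the form $\mu\rho$. Following the path of a pattern on $X$ through $X\mu$, we
find that it is always true, always false, or equivalent to a \emph{residual} pattern on
$\rho$.

If a member of $B$ is always false, it suffices by itself. If two residuals prescribe different
symbols at the same position below the same variable, those two members suffice. In the
remaining case, let $\rho_0$ assign terms that have exactly the prescribed symbols, and
variables elsewhere. Then $A\cup B$, and hence $\varphi$, is true in $(\tau,\mu\rho_0)$. So
either $\varphi$ is always true, or its residual describes a path in $\rho_0$. The last symbol
of that path was prescribed by one member of $B$, whose residual begins with the same path, and
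that member suffices.
\end{proof}

\subsection{Soundness and Completeness}

We prove soundness in a quantitative form, which is the first half of the lower bound.
Consider decision trees that put two kinds of question to a situation with a complete skeleton:
\emph{which leaf of this barrier lies in $\tau$?} and \emph{is this assertion true?} By
Lemma~\ref{lem:cross}, the first has exactly one answer.

\begin{lemma}\label{lem:tree}
Suppose $D$ has a failure proof with $r$ rounds. Then some decision tree of depth at most $r+1$,
asking only about barriers and assertions of that proof, finds in every success $(\tau,\sigma)$,
for any database, a fact of $F\setminus D$ used by $\tau$.
\end{lemma}
\begin{proof}
For each derivation of $A;B\vdash\varphi$ with $r$ rounds, we construct by induction a tree of
depth at most $r+1$ with the following property. On any success in which all of $A$ is true and
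$\varphi$ is false, it returns either a fact of $F\setminus D$ used by $\tau$, or a false member
of $B$. The lemma is the case $A=B=\emptyset$ and $\varphi=\bot$.

For Unify, some member of $B'$ is false. If there are two members, ask about the first; return it
if it is false, and return the second otherwise. If there is one, return it. If there is none, no
success meets the conditions, and the tree returns nothing.

For Unfold, ask for the leaf $p$ that lies in $\tau$. If it carries a fact of $F\setminus D$,
return that fact. Otherwise all of $A\cup\{p\}$ is true, and we continue with the tree of the
corresponding premise.

For Publish, run the tree of the last premise. If it returns one of the $\varphi_i$, that
assertion is false, and we continue with the tree for $A;B\vdash\varphi_i$. Otherwise we keep its
result. With $r$ and $r'$ as in the rule, the depth is at most $(r'+1)+(r+1)$, which is one more
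than the number of rounds.
\end{proof}

\begin{theorem}[Soundness and Completeness of failure proofs]\label{th:sc}
Let $D$ be a database.
\begin{enumerate}
\item Soundness. If $D$ has a failure proof, it has no success.
\item Completeness for $SLD$-trees. A finitely failed $SLD$-tree of height $h$ for
$P\cup D\cup\{G\}$, with any choice of selected atoms, gives a failure proof with at most $h+1$
rounds.
\item Completeness for CoALP. A failed search of length $r$ gives a failure proof with $r$ rounds
and the same barriers, which mentions no links or patterns.
\end{enumerate}
\end{theorem}
\begin{proof}
Soundness is immediate from Lemma~\ref{lem:tree}.

A node of an $SLD$-tree determines a skeleton, whose childless and-nodes correspond to the atoms
of the resolvent. Let $A$ be its set of or-nodes. To derive $A;\emptyset\vdash\bot$, unfold the
barrier whose and-nodes are the selected one and its ancestors. A leaf that is a sibling of a
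member of $A$ is never true together with $A$. Any other leaf is a child of the selected node. It
carries an absent fact, or makes the equations unsolvable, or corresponds to a child in the
$SLD$-tree, to which induction applies.

In a failed search, let $A$ be the set of leaves at which the transitions leading to a tree $T$
were made. Suppose all of $A$ is true in $(\tau,\sigma)$. We claim that there is one substitution
$\rho$ such that $L'\rho=L\sigma$ for every and-node in both $T$ and $\tau$, where $L'$ is its
label in $T$ and $L$ its label in the clause tree. For the root alone, take $\rho=\sigma$. If an
or-node of $\tau$ is added by a match $L'=H\eta$, then $H\eta\rho=L\sigma=H\sigma$. The claim then
holds for its children once $\rho$ is made to agree with $\sigma$ on the fresh variables. A
transition is made at a member of $A\subseteq\tau$, so $\rho$ extends to a unifier of the label
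and the renamed head, and it factors through their mgu. This proves the claim. It follows that a
leaf whose head does not unify with the label of its parent in $T$ is never true together with
$A$. So each barrier of the search gives an application of Unfold, in which only the open leaves
need further rounds.
\end{proof}

\section{Bounding Synchronisation by Pebbling}\label{sec:lower}

We now construct databases on which no shallow decision tree of the above kind can succeed. They
are built from a graph of dependencies, whose difficulty is measured by Bennett's reversible
pebble game~\cite{Ben}.

\subsection{Hard Databases}

Let $\Gamma$ be a finite directed acyclic graph with vertex set $V$ and a distinguished vertex
$t$. Assume that the set $\pred(v)$ of immediate predecessors of each vertex $v$ has at most two
members.

\begin{definition}
A \emph{move} adds a vertex $v$ to a set $U\subseteq V$, or removes it from $U$, provided
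$\pred(v)\subseteq U$. A set is \emph{$d$-reachable} if it can be obtained from $\emptyset$ by
moves through sets of size at most $d$, itself included. The graph $\Gamma$ is \emph{$d$-hard} if
no $d$-reachable set contains $t$.
\end{definition}

Fix an even number $m\geq12$, and write $[m]=\{1,\ldots,m\}$. The \emph{points} are the pairs in
$V\times[m]$. The \emph{facts of} $(\Gamma,m)$ are distinct facts of the following types.
\begin{itemize}
\item For each $v\in V$ and each $a:\pred(v)\cup\{v\}\to[m]$, there is a fact $e(v,a)$ of type $v$.
It says that the points $(u,a_u)$, for $u\in\pred(v)$, together generate $(v,a_v)$.
\item For each $c\in[m]$, there is a fact $e(*,c)$ of type $*$. It says that $(t,c)$ is a target.
\end{itemize}

\begin{definition}
Let $\mathcal X=[m]^V$, and let $\mathcal Y$ be the set of families $(y_v)_{v\in V}$ of subsets of
$[m]$ of size $m/2$.
\begin{itemize}
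\item For $x\in\mathcal X$, the database $D^+_x$ consists of $e(*,x_t)$ and those $e(v,a)$ for
which $a$ agrees with $x$.
\item For $y\in\mathcal Y$, the database $D^-_y$ consists of the $e(*,c)$ with $c\notin y_t$, and
those $e(v,a)$ for which $a_v\in y_v$ or some $u\in\pred(v)$ has $a_u\notin y_u$.
\end{itemize}
\end{definition}

In $D^+_x$, every point $(v,x_v)$ is generated, so a target is generated. In $D^-_y$, every
generated point $(v,c)$ has $c\in y_v$, so no target is generated.

Let $z_v=z_v(x,y)$ be $1$ if $x_v\in y_v$ and $0$ otherwise, and put
\[
C_v(z)=(1-z_v)\prod_{u\in\pred(v)}z_u,\qquad\qquad C_*(z)=z_t .
\]
By construction,
\begin{equation}\label{eq:type}
\mbox{if $D^+_x\setminus D^-_y$ contains a fact of type $j$, then } C_j(z(x,y))=1.
\end{equation}

\subsection{The Trade-off}

Expectations and $L^2$-norms are taken with respect to independent uniform $x\in\mathcal X$ and
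$y\in\mathcal Y$. Then $z$ is uniform on $\{0,1\}^V$. The functions
$\chi_S(z)=\prod_{v\in S}(2z_v-1)$, for $S\subseteq V$, form an orthonormal basis, and we write
$\hat f(S)=\E[f\chi_S]$. The next lemma is a form of the pattern matrix bound~\cite{She}.

\begin{lemma}\label{lem:spec}
For all real functions $f$ on $\{0,1\}^V$, $a$ on $\mathcal X$ and $b$ on $\mathcal Y$,
\[
\bigl|\E[f(z)\,a(x)\,b(y)]\bigr|\;\leq\;\|a\|\,\|b\|\,\max_{S}\,|\hat f(S)|\,(m-1)^{-|S|/2}.
\]
\end{lemma}
\begin{proof}
For one vertex $v$, let $K_0$ and $K_1$ be the operators from functions of $y_v$ to functions of
$x_v$ with kernels $1$ and $2z_v-1$. The operator $K_0$ preserves constants and annihilates
functions of mean zero. The kernel of $K_1$ has mean zero in each argument, so $K_1$ annihilates
constants and its values have mean zero. The kernel of $K_1K_1^*$ is $1$ on the diagonal and
$-1/(m-1)$ elsewhere. So $K_1K_1^*$ multiplies functions of mean zero by
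$\frac1m(1+\frac1{m-1})=\frac1{m-1}$, and $\|K_1\|=(m-1)^{-1/2}$.

Split each of $L^2(\mathcal X)$ and $L^2(\mathcal Y)$ into orthogonal components indexed by
$S\subseteq V$, by taking the functions of mean zero in the tensor factors of $S$ and the constants
in the others. The operator with kernel $\chi_S(z)$ is a tensor product of copies of $K_0$ and
$K_1$. It maps the $S$-component into the $S$-component with norm $(m-1)^{-|S|/2}$, and annihilates
the rest. Hence the operator with kernel $f(z)$ is block diagonal, and its norm is the stated
maximum.
\end{proof}

Put $\lambda=\sqrt{m-1}/3$, and note that $\lambda>1$.

\begin{lemma}\label{lem:psi}
If $\Gamma$ is $d$-hard, there is a real function $\psi$ on $\{0,1\}^V$ with $\E[\psi]=1$ and
$\psi C_*=0$ such that, for every $v\in V$ and all $a$ and $b$,
\[
\bigl|\E[\psi(z)\,C_v(z)\,a(x)\,b(y)]\bigr|\;\leq\;\lambda^{2-d}\,\|a\|\,\|b\|.
\]
\end{lemma}
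\begin{proof}
The monomials $z^U=\prod_{u\in U}z_u$ form a basis of the functions on $\{0,1\}^V$. Define a linear
functional $\Lambda$ by letting $\Lambda(z^U)$ be $1$ if $U$ is $d$-reachable and $0$ otherwise.
Let $\psi$ represent it, so that $\E[\psi f]=\Lambda(f)$ for all $f$. As $\emptyset$ is
$d$-reachable, $\E[\psi]=1$. As $\Gamma$ is $d$-hard, $\Lambda(z_tz^U)=0$ for all $U$, and so
$\psi C_*=0$.

For $v\in V$ and $U\subseteq V$, put $W=U\cup\pred(v)$. Then
\[
\Lambda(C_vz^U)=\Lambda(z^W)-\Lambda(z^{W\cup\{v\}})\in\{-1,0,1\}.
\]
The sets $W$ and $W\cup\{v\}$ are equal or one move apart. If $|U|\leq d-3$, both have size at most
$d$, so the difference is zero.

Now $\chi_S$ is a combination of the $z^U$ with $U\subseteq S$, and the absolute values of the
coefficients sum to $3^{|S|}$. Hence $\widehat{\psi C_v}(S)=\Lambda(C_v\chi_S)$ vanishes if
$|S|\leq d-3$, and has absolute value at most $3^{|S|}$ otherwise. For $f=\psi C_v$, the maximum in
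Lemma~\ref{lem:spec} is therefore at most $\lambda^{2-d}$.
\end{proof}

\begin{theorem}[Trade-off]\label{th:main}
Let $\Gamma$ be $d$-hard, let $m\geq12$ be even, and let $F$ contain the facts of $(\Gamma,m)$. Let
$P$ be any program and $G$ any goal. Suppose that every $D^+_x$ has a success of size at most $s$,
and that every $D^-_y$ has a failure proof with at most $r$ rounds in which each barrier has at most
$s$ nodes. Then $s>|F|$ and
\[
(s+1)^{2r+3}\;\geq\;\left(\frac{\sqrt{m-1}}{3}\right)^{d-2}.
\]
If the failure proofs mention no patterns, the terms assigned by $\sigma$ may be left out of the
size of a success.
\end{theorem}
\begin{proof}
A failure proof without Unfold would serve for every database, contrary to soundness. So some
barrier is used, and it contains the root and all its children. Hence $s>|F|$, and in particular
$s\geq|V|$ and $s\geq3$.

Fix a success for each $D^+_x$. For an assertion $\varphi$, let $\xi_\varphi(x)$ be $1$ if $\varphi$
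is true in that success and $0$ otherwise. At most $s$ or-nodes and patterns are true in it, since
true patterns correspond to occurrences of function symbols in the terms assigned by $\sigma$. At
most one link is true for each ordered pair of occurrences in $\tau$. So at most $s^2+s$ assertions
are true. Below we need only assertions that occur in failure proofs or are leaves of their barriers,
which justifies the last sentence of the theorem.

Put $q=r+1$. For each $y$, take the decision tree of Lemma~\ref{lem:tree} for $D^-_y$. Label the
answers to a question about a barrier by $\xi_p$, where $p$ ranges over its leaves. Label the
answers to a question about $\varphi$ by $\xi_\varphi$ and $1-\xi_\varphi$. For each $x$, the product
of the labels along a branch is $1$ if the success for $D^+_x$ follows that branch, and $0$ otherwise.

For each type $j$, let $M_j(x,y)$ be the sum of these products over the branches that return a fact
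of type $j$. The branch actually followed returns a fact in $D^+_x\setminus D^-_y$. So,
by~(\ref{eq:type}),
\begin{equation}\label{eq:one}
1=\sum_{j\in V\cup\{*\}}C_j(z(x,y))\,M_j(x,y)\qquad\mbox{for all $x$ and $y$}.
\end{equation}

Expanding the products, and using $\xi_\varphi^2=\xi_\varphi$, gives a finite sum
\[
M_j(x,y)=\sum_J a_J(x)\,b_{j,J}(y),\qquad a_J=\prod_{\varphi\in J}\xi_\varphi ,
\]
over sets $J$ of at most $q$ assertions. We have no useful bound on the number of these sets, and we
need none. For each $x$,
\[
\sum_J a_J(x)^2\leq(s^2+s+1)^q\leq(s+1)^{2q}.
\]
At each question, the absolute values of the coefficients in the labels of all answers sum to at most
$\max(s,3)=s$. So for each $y$ we have $\sum_J|b_{j,J}(y)|\leq s^q$, and hence
$\sum_J b_{j,J}(y)^2\leq s^{2q}$.

Multiply~(\ref{eq:one}) by $\psi(z)$ and take expectations. By Lemma~\ref{lem:psi}, the term for
$j=*$ vanishes, and with the Cauchy--Schwarz inequality we obtain
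\begin{eqnarray*}
1 &\leq& \lambda^{2-d}\sum_{v\in V}\sum_J\|a_J\|\,\|b_{v,J}\|\\
  &\leq& \lambda^{2-d}\sum_{v\in V}\Bigl(\sum_J\|a_J\|^2\Bigr)^{1/2}
         \Bigl(\sum_J\|b_{v,J}\|^2\Bigr)^{1/2}
  \;\leq\; \lambda^{2-d}\,|V|\,(s+1)^q s^q .
\end{eqnarray*}
Since $|V|\leq s$, the result follows.
\end{proof}

The theorem restricts only the size of each barrier, so it holds even if any number of trees may be
processed at once. It also allows $m$ to be a constant, however large $\Gamma$ is. That is what will
give a nearly linear bound.

\section{Programming with Few Rounds}\label{sec:cases}

We apply Theorem~\ref{th:main} to the queries of Example~\ref{ex:queries}, after giving a general
upper bound. Throughout, $r\geq1$, the number $n$ is sufficiently large, and the implied constants do
not depend on $r$, $n$ or the program.

\subsection{Trading Rounds for Work}

Let \texttt{Eval} be the following program, with one clause like the last for each predicate of the
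database. Each recursive call removes a constructor, so all its coinductive trees are finite.
\begin{eqnarray*}
\texttt{holds(and(x,y))} & \gets & \texttt{holds(x)},\ \texttt{holds(y)}\\
\texttt{holds(or(x,y))} & \gets & \texttt{holds(x)}\\
\texttt{holds(or(x,y))} & \gets & \texttt{holds(y)}\\
\texttt{holds(on(1))} & \gets & \\
\texttt{holds(off(0))} & \gets & \\
\texttt{holds(e(x,y))} & \gets & \texttt{edge(x,y)}
\end{eqnarray*}
Shared variables let \texttt{Eval} remember that a subformula has failed, much as in the simulation of
circuits by unit propagation~\cite{BKNW}.

\begin{proposition}\label{pr:upper}
Let $Q$ be computed by a monotone circuit of fan-in two and depth $\Delta\geq1$. Let $M$ bound both the
size of the circuit and the number of symbols in $F$. Then there is a goal with which \texttt{Eval}
decides $Q$ in $r$ rounds with work $M^{O(1)}2^{O(\Delta/r)}$.
\end{proposition}
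\begin{proof}
Put $k=\lceil r/2\rceil$ and $b=\lceil\Delta/k\rceil$. Divide the gates by depth into at most $k$ bands
of $b$ levels. Give each gate $g$ a variable $X_g$. Let $t_g$ be the term obtained by unfolding $g$
within its band, writing $\mathtt{on}(X_h)$ for a gate $h$ of a lower band, and a term such as
$\mathtt{e}(i,j)$ for an input. It has at most $2^b$ such leaves. The goal applies \texttt{holds} to the
conjunction of $t_{\mathit{out}}$, for the output gate, with the terms
$\mathtt{or}(\mathtt{off}(X_g),t_g)$ for all gates $g$ in bands below that of the output.

For a positive database, binding each $X_g$ to the value of $g$ gives a success whose size is polynomial
in $M2^b$.

For a negative database, go up through the lower bands, publishing $X_g:\mathtt{0}$ for all false gates
$g$ of one band at a time. Each of these patterns is derived by one Unfold. Its barrier leads to the
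conjunct for $g$ and enters both disjuncts. In the first, the only applicable clause binds $X_g$ to
$\mathtt{0}$. In the second, the barrier follows false subformulas of $t_g$. It ends at clauses whose
heads do not unify, at absent facts, and at copies of $\mathtt{holds(on(1))}$ that contradict a published
pattern. A last Unfold, through $t_{\mathit{out}}$, derives $\bot$ in the same way. This takes at most
$2(k-1)+1\leq r$ rounds, and the work is polynomial in $M2^b$.
\end{proof}

This control needs no foresight: it can test all gates of a band in parallel.

\subsection{Case Studies}

\textbf{Path systems.} We use the theorem of Paul, Tarjan and Celoni~\cite{PTC}. For all large $N$, there
is a directed acyclic graph with at most $N$ vertices and in-degree at most two, in which some vertex
cannot be pebbled with fewer than $\Omega(N/\log N)$ pebbles. In their game, pebbles are placed as in ours
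but may be removed at any time. So these graphs are $d$-hard for some $d=\Omega(N/\log N)$.

\begin{theorem}[Sequentiality of path systems]\label{th:gen}
If a program and goal decide $\Gen_n$ in $r$ rounds with work $s$, then
\[
r\log s=\Omega(n/\log n).
\]
So one round requires work $2^{\Omega(n/\log n)}$, and, for each fixed polynomial bound on the work,
$\Omega(n/\log^2n)$ rounds are required. Conversely, $\Gen_n$ can be decided in $r$ rounds with work
$n^{O(1+n/r)}$, which is polynomial for $r=n$.
\end{theorem}
\begin{proof}
Take $m=38$, so that $\lambda>2$, and the graph of~\cite{PTC} for $N=\lfloor n/38\rfloor$. Number its
points by members of $[n]$. Represent $e(v,a)$ by an \texttt{axiom} fact if $v$ has no predecessors, and by
a \texttt{rule} fact otherwise, repeating the premise if there is only one. Represent $e(*,c)$ by a
\texttt{target} fact. Then every $D^+_x$ is positive and every $D^-_y$ is negative. Theorem~\ref{th:main}
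gives $(2r+3)\log(s+1)\geq d-2$.

For the converse, all generated points are found by applying the rules $n$ times in parallel. This is a
monotone circuit of size $O(n^4)$ and depth $O(n\log n)$, to which Proposition~\ref{pr:upper} applies.
\end{proof}

The argument also applies to monotone formulas. If $F$ consists of just the facts of $(\Gamma,38)$, the
query has a monotone circuit of size $O(N)$. Any monotone formula for it can be written into a goal for
\texttt{Eval} and evaluated in one round, so it has size $2^{\Omega(N/\log N)}$. In~\cite{dR}, this bound
is obtained for a function of $N(\log N)^{O(1)}$ variables.

\medskip\noindent
\textbf{Graph connectivity.} Here $\Gamma$ is a path. The following bound is due to Li and
Vit\'anyi~\cite{LV}, and we include a proof.

\begin{lemma}\label{lem:path}
The path $1\to2\to\cdots\to2^d$, with $t=2^d$, is $d$-hard.
\end{lemma}
\begin{proof}
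We show by induction that, on any such path, a $d$-reachable set contains only vertices below $2^d$. This is
clear for $d=0$. Let $d\geq1$, and let $i$ be the least member of a non-empty $d$-reachable set. Reverse the
moves that led to this set, and stop just before $i$ is first removed. The moves on vertices below $i$ start
from the empty set and use at most $d-1$ pebbles, and they reach $i-1$ unless $i=1$. So $i\leq2^{d-1}$.
Consequently, in any play with $d$ pebbles, the moves on vertices above $2^{d-1}$ form a play with at most
$d-1$ pebbles on the path that starts at $2^{d-1}+1$. By induction, they stay below $2^d$.
\end{proof}

\begin{theorem}[Complexity of connectivity]\label{th:conn}
The least work with which a program and goal decide $\Conn_n$ in $r$ rounds is
$n^{\Theta(1+(\log n)/r)}$.
\end{theorem}
\begin{proof}
Let $m$ be the largest even number not exceeding $\sqrt n$, and $d$ the largest integer with
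$2^d\leq\sqrt n-1$. Take the path of Lemma~\ref{lem:path}. Its $m2^d\leq n-2$ points can be identified with
vertices other than $1$ and $n$. Represent $e(1,a)$ by the edge from the vertex $1$ to the point $(1,a_1)$.
Represent $e(v,a)$, for $v>1$, by the edge from $(v-1,a_{v-1})$ to $(v,a_v)$, and $e(*,c)$ by the edge from
$(t,c)$ to the vertex $n$. Every $D^+_x$ is positive and every $D^-_y$ is negative. Theorem~\ref{th:main}
gives $s>n$ and
\[
(2r+3)\log(s+1)\geq(d-2)\log\lambda=\Omega(\log^2n).
\]
For the upper bound, repeated squaring gives a monotone circuit of polynomial size and depth $O(\log^2n)$, and
we apply Proposition~\ref{pr:upper}.
\end{proof}

\subsection{Consequences for CoALP and PROLOG}

We can now answer the question of the Introduction without reference to the calculus.

\begin{corollary}[Trees against transitions]\label{cor:coalp}
Let $Q$ be $\Conn_n$ or $\Gen_n$, and let $P$, $F$ and $G$ have at most $s$ symbols in all. Suppose that every
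positive database has a coinductive refutation with a success subtree of at most $s$ nodes. Suppose also that
every negative database has a failed search of length at most $r$, whose barriers each contain at most $s$ nodes
of the tree they block. Then
\[
r\log s=\Omega(\log^2n)\ \mbox{ for }\Conn_n,\qquad r\log s=\Omega(n/\log n)\ \mbox{ for }\Gen_n .
\]
If $G$ is ground and every variable of a clause occurs in its head, one may take $r=1$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:sc}, the searches give failure proofs without patterns. There are at most $s$ clauses, so each
barrier has at most $s+s^2$ nodes. A success subtree gives a success with at most $s+s^2$ symbols, not counting
$\sigma$. Apply Theorem~\ref{th:main}, with $s+s^2$ for $s$, to the databases in the proofs of
Theorems~\ref{th:gen} and~\ref{th:conn}. In the last case, all labels are ground, so unification is matching and
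no leaf is open.
\end{proof}

Thus, among programs evaluated by term matching alone, that of Example~\ref{ex:savitch} is optimal up to the
constant in the exponent, and no pruning of the tree changes this. It is nevertheless much better than anything
that can be achieved with the selection rule of PROLOG.

\begin{proposition}\label{pr:prolog}
Suppose that $P\cup D\cup\{G\}$ has an $SLD$-refutation exactly when $D$ is positive for $\Conn_n$. Fix a selection
rule that depends only on the derivation so far, and not otherwise on $D$. Then, for some negative database, the
$SLD$-tree has at least $2^{\Omega(n)}$ nodes.
\end{proposition}
\begin{proof}
Put $k=\lfloor(n-2)/4\rfloor$. Between the vertices $1$ and $n$, place $2k$ layers of two vertices, with all edges
from each layer to the next. There are $2^{2k}$ paths from $1$ to $n$, each with $2k+1$ edges. Regarded as a
database, each path has a refutation under the given rule, by independence of the selection rule~\cite{Apt}. That
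refutation uses every edge of the path, since all proper subsets are negative. Truncate it as soon as $k$ distinct
edges have been used.

These $k$ edges touch at least $k$ inner vertices: assign to each edge its endpoint nearer to a fixed unused edge of
the path. So they lie on at most $2^k$ paths, and there are at least $2^k$ distinct truncated derivations. Each avoids
one of the $2k+1$ levels of edges. Hence, for some level, the negative database of all edges outside that level has at
least $2^k/(2k+1)$ of these derivations in its $SLD$-tree.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

For Horn-clause programs over a database, synchronisation is a cost of the problem. In the calculus of
Section~\ref{sec:calc}, it can be traded against work, but neither rewriting nor control removes it. In response to
$\star$, the bounds are unconditional and give the rate of exchange: up to a constant factor in the exponent for
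connectivity, and up to a factor $\log^2n$ for path systems. In response to $\star\star$, they need only that each run
be small, however large the union of all runs may be.

Relative to~\cite{KPS} and to the work on monotone complexity cited in the Introduction, the contributions of this paper
are the calculus and its reduction to decision trees (Section~\ref{sec:calc}), the spectral bound for runs in an unbounded
search space (Theorem~\ref{th:main}), and the resulting trade-offs (Section~\ref{sec:cases}).

The form of the input matters. A program that receives an adjacency matrix as a ground term can act on the absence of an
edge. It can then carry out any polynomial-time computation along one branch of one tree, so the lower bounds do not hold
for that presentation, nor for programs with negation.

We have not treated tabling, which lets a refutation share subproofs and lets a search fail on a repeated call, nor the
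cyclic refutations of coinductive logic programming. It would be interesting to extend Lemma~\ref{lem:tree} to them. It
also remains to close the gap of $\log^2n$ for path systems, and to determine the trade-off for other Datalog queries,
starting with the chain programs studied in~\cite{UVG}.

\end{document}
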